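# SUBCUT: A Split-and-Merge Framework for Exact Causation Discovery in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split-and-merge methods aim to make causation discovery feasible with many variables and few samples. Existing algorithms with exact recovery guarantees nevertheless take at least quadratic time in the number $n$ of variables. We show that quadratic time is unnecessary. For linear acyclic models of bounded in-degree, with noises that are either non-Gaussian or of equal variance, we recover the entire causal graph from $O(\log n)$ samples in time $O(n^{1.582})$. The graph is thus found faster than the covariance matrix can be written down. We assume bounds on variances, moments and edge weights, but no faithfulness, no bound on out-degrees and no bound on the condition number. An adversary may alter a small constant fraction of the observations of every variable. The sample size is optimal in $n$. For non-Gaussian models, the time exponent matches the best one known for finding a single edge.

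## 1 Introduction

Causation discovery is often needed in domains, such as gene regulation, where the variables far outnumber the samples. A sparse causal graph has $O(n)$ edges and can be determined from $O(\log n)$ samples. Both the input and the output then have nearly linear size, and even one pass over all pairs of variables costs much more than reading the data.

Cai, Zhang and Hao [1] proposed SADA to exploit this sparsity. It splits the variables along *causal cuts*, runs a basic causal solver on small subproblems, and merges the results. Two obstacles remain. First, with in-degree $d$, the guaranteed cut removes only a $1/(2d+2)$ fraction of the variables from each side, so the recursion may create $n^{\Theta(d)}$ overlapping subproblems. Second, the removed variables act as latent confounders, and the correctness theorem assumes a solver that is immune to them. The authors close by asking for other randomized divisions and for ways to reduce the cost of overlap.

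Fast correlation search is a natural tool, but it does not apply directly. One variable with many children makes $\Theta(n^2)$ pairs correlated, while cancellation can make adjacent variables uncorrelated. Moreover, a causal order is normally found in $n$ successive steps, whereas the fast searches need their queries in large batches.

We give a framework, SUBCUT, that overcomes these difficulties. For fixed model parameters, it uses $O(\log n)$ samples and time $O(n^{2\omega/3+\varepsilon})$, where $\omega<2.372$ is the matrix multiplication exponent [2]. It splits the problem in one of two ways.

- The first works for arbitrary noise. A hierarchy of randomized cuts reduces the problem to $O(n)$ calls to a basic solver, each on at most $d+1$ variables. This settles the equal-variance model (Theorem 1).
- The second handles non-Gaussian noise with unknown, unequal variances. It builds $O(n)$ constant-size subproblems that are free of latent confounders up to any prescribed error. This settles the linear non-Gaussian acyclic model, LiNGAM (Theorem 2).

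Section 2 reviews earlier work and Section 3 presents the common components. Sections 4 and 5 analyze the two splits. Section 6 gives lower bounds, and Section 7 concludes.

## 2 Related Work

Recursive decomposition by conditional independence was studied by Xie and Geng [3] and in SADA [1], and was recently extended to latent variables [4]. These works do not give a subquadratic worst-case running time.

LiNGAM was introduced by Shimizu et al. [5]. Wang and Drton [6] proved high-dimensional consistency with unrestricted out-degree, using a faithfulness-type margin and a search over $n^{\Theta(d)}$ adjustment sets. Zhao, He and Wang [7] avoid that margin by estimating precision matrices. Oh, Han and Park [8] obtained the optimal sample size $d\log(n/d)$ without faithfulness.

Equal-variance models are identifiable [9] and can be ordered by residual variance [10], with optimal sample size [11]. Daskalakis, Kandiros and Yao [12] removed condition-number bounds. Under bounded variances, their algorithm runs in polynomial time, with a sample size that grows with the weights of a variable's outgoing edges. The Fisher-information method of Kang et al. [13] makes $O(n^{d+1})$ local queries. All these algorithms take at least quadratic time. To our knowledge, no subquadratic exact algorithm was known for either model class.

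The *light bulb problem* asks for one correlated pair among $n$ otherwise independent random signs. Valiant [14] gave a subquadratic exponent that does not depend on the correlation. Karppa, Kaski and Kohonen [15] improved it to $2\omega/3$; see also [16]. Lemma 2 is a variant of their method, proved here in the form we need. The relevance of this problem to undirected models is noted in [17], and a heuristic for subquadratic network reconstruction appears in [18].

We also borrow hyperplane rounding [19], weak greedy approximation [20], the principle that conditioning on a few variables removes most correlations [21], greedy Cholesky pivoting [22], and the diagonalization of a randomly contracted cumulant tensor (see [23]).

## 3 SUBCUT Framework

### 3.1 Preliminaries

Let $G$ be a directed acyclic graph on $V=\{1,\dots,n\}$, with parent sets $P(v)$. We observe independent samples of

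$$X_v=\sum_{u\in P(v)}b_{vu}X_u+\sigma_v s_v. \tag{1}$$

The *sources* $s_v$ are independent, with mean 0 and variance 1. The algorithm knows integers $d\ge1$ and $K\ge2$ and a number $\Lambda\ge\max(d,2)$.

**Assumption 1.** For every $v$,

$$|P(v)|\le d,\quad \operatorname{Var}X_v\le1,\quad \mathbb E s_v^{2K}\le\Lambda,\quad 1+\sum_u|b_{vu}|\le\Lambda\sigma_v,$$

and $|b_{vu}|\ge1/\Lambda$ for $u\in P(v)$. The covariance matrix of any $2d$ or fewer variables has eigenvalues at least $1/\Lambda$.

The last condition is no restriction when $d$ is fixed. By the other conditions, the covariance matrix of $r$ variables has determinant at least $\Lambda^{-2r}$ and trace at most $r$. Its least eigenvalue is therefore at least $\Lambda^{-2r}/e$, and it suffices to enlarge $\Lambda$.

Solving (1) gives $X_v=\sum_jA_{vj}s_j$, where

$$A_{vv}=\sigma_v\ge1/\Lambda,\qquad \sum_jA_{vj}^2\le1. \tag{2}$$

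For $j\ne v$, we have $A_{vj}=0$ unless $j$ is an ancestor of $v$.

A *form* is a combination $y=\sum_wc_wX_w$. Its *weight* is $\sum_w|c_w|$, and its *cost* is the larger of its weight and its number of terms. By (1), every source is a form of weight at most $\Lambda$.

In the analysis, we identify $y$ with its coordinates $(y_j)$ in the orthonormal basis $(s_j)$. Thus $\langle y,z\rangle$ is a covariance. If $\kappa_{k,j}$ is the $k$th cumulant of $s_j$, joint cumulants satisfy

$$\kappa_k(y^1,\dots,y^k)=\sum_j\kappa_{k,j}\,y^1_j\cdots y^k_j. \tag{3}$$

Put $\theta=2\omega/3$. Fix $\varepsilon>0$ and a sufficiently small $\alpha=\alpha(\varepsilon)>0$. Implicit constants depend only on $K$ and $\varepsilon$, except that those in $O(\alpha)$ are absolute. "High probability" means failure probability at most $(n\Lambda)^{-C}$, for as large a constant $C$ as needed. Time counts arithmetic operations and random draws.

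We clip all observations to an interval $[-T,T]$. A hat denotes a statistic of the empirical distribution of the clipped data.

**Lemma 1.** For $\delta\in(0,1)$, there are $T=(\Lambda/\delta)^{O(1)}$ and $m=(\Lambda/\delta)^{O(1)}\log n$ with the following property. Given $m$ samples, with high probability all empirical joint moments of order at most $2K-1$, and all empirical joint cumulants of order at most $K$, have error at most $\delta$. This remains true if an adversary alters a $(\delta/\Lambda)^{O(1)}$ fraction of each variable's observations.

*Proof.* By the Marcinkiewicz–Zygmund inequality, $\mathbb Ey^{2K}=O(\Lambda)$ whenever $\|y\|\le1$. Clipping therefore changes a moment of lower order by $O(\Lambda/T)$. Hoeffding's inequality and a union bound give sampling error $O(T^{2K}\sqrt{\log(n\Lambda)/m})$. Altering a fraction $\nu$ of each column adds error $O(\nu T^{2K})$. Finally, cumulants are fixed polynomials in moments. ∎

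We work on this event throughout. By multilinearity, a statistic of forms of cost at most $\Gamma\ge1$ has error at most $\delta\Gamma^{2K}$, even if the forms depend on the data. All thresholds and cost bounds below are $\Lambda^{\pm O(1)}$ and do not depend on $\delta$ or $T$. We choose $\delta=\Lambda^{-O(1)}$ last.

### 3.2 Framework

Put $\tau=\Lambda^{-3}$. The split finds, for each variable, the few sources that affect it strongly.

**Definition 1 (Source List).** A list $L(v)\subseteq V$ is *sound* if $|A_{vj}|\ge\tau/4$ for all $j\in L(v)$. It is *complete* if it contains every $j\ne v$ with $|A_{vj}|\ge\tau$.

By (2), a sound list has at most $16/\tau^2$ entries. Cancellation may hide a parent from $L(v)$, so we also consult the lists of other variables.

**Definition 2 (Admissible Set).** A set $S\subseteq V\setminus\{v\}$ of size at most $d$ is *admissible* for $v$ if its elements can be ordered so that
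$$u_i\in L(v)\cup L(u_1)\cup\dots\cup L(u_{i-1})\quad\text{for every }i.$$

SUBCUT computes sound and complete lists, and selects each parent set from the admissible sets.

### 3.3 Searching in Batches

In the next two lemmas, we are given at most $N$ *queries* and at most $N$ *points* in the unit ball of $\mathbb R^D$, and a level $0<\rho\le1/2$. Put $\beta=2+2\lceil1/\alpha\rceil$.

**Lemma 2.** Call a point $p$ a neighbor of a query $q$ if $|q\cdot p|\ge\rho^\beta$. Suppose each query has at most $\Delta$ neighbors, where $\Delta\ge1$. With probability at least $1/2$, all pairs with $|q\cdot p|\ge\rho$ can be listed in time $\rho^{-O(1)}D\Delta^2N^{\theta+O(\alpha)}$.

*Proof.* Call the required pairs *strong*. We may assume $N$ is large. Put $g=\lceil N^{1/3}\rceil$ and pad both sets with zero vectors to size $g^3$. One extra coordinate for the queries, and another for the points, makes all vectors unit without changing any $q\cdot p$.

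*Amplification.* Let $h$ be the least integer with $r:=\rho^{2h}\le N^{-\alpha}$, so that $r\ge\rho^2N^{-\alpha}$. The signs that a random hyperplane assigns to $q$ and $p$ have correlation $f=(2/\pi)\arcsin(q\cdot p)$. Thus $|f|^h\ge r$ for strong pairs, and $|f|^h\le r/N$ for non-neighbors.

Let $\phi(x)$ consist of $\ell$ independent products of $h$ such signs, divided by $\sqrt\ell$. Take $\ell=\Theta(gr^{-2}\log N)$. By Hoeffding's inequality, with probability at least $0.9$, every $\phi(q)\cdot\phi(p)$ is within $r/(20\sqrt g)$ of $f^h$. Then
$$W(q,p)=(\phi(q)\cdot\phi(p))^2$$
is at least $r^2/2$ for strong pairs and at most $r^2/(100g)$ for non-neighbors.

*Detection.* Partition each side into groups of size $g$. For a query group $I$, a point group $J$ and independent random signs $e_q,e_p$, put

$$S(I,J)=\sum_{q\in I,\,p\in J}e_qe_pW(q,p)
=\Big(\sum_{q\in I}e_q\phi(q)^{\otimes2}\Big)\cdot\Big(\sum_{p\in J}e_p\phi(p)^{\otimes2}\Big).$$

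Suppose $I\times J$ contains a strong pair $(q,p)$. With the other signs fixed, the average of $e_qe_pS$ over the four choices of $(e_q,e_p)$ is $W(q,p)$. Hence $|S|\ge r^2/2$ with probability at least $1/4$. If the block contains no neighbor pair, then $\mathbb ES^2\le r^4/10^4$, and this probability is at most $4/10^4$. With $O(\log N)$ repetitions, we can therefore flag every block with a strong pair and no block without a neighbor pair.

Each of the $2g^2$ group sums is an $\ell\times g\times\ell$ matrix product. All values of $S$ then come from one $g^2\times\ell^2\times g^2$ product. The time is $\rho^{-O(1)}DN^{\theta+O(\alpha)}$, because $4/3\le(2+\omega)/3\le\theta$.

*Listing.* Run the detection with two independent random partitions of the points. A point is a candidate for $I$ if its group is flagged both times. The queries in $I$ have at most $g\Delta$ neighbors in total, so the candidates can be enumerated in time $O(g^2\Delta)$.

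Any other point shares a group with one of these neighbors in both partitions with probability at most $(\Delta/g)^2$. The expected number of possible candidates is thus at most $2g\Delta^2$. Checking them against all queries of $I$, for all $I$, takes expected time $O(Dg^4\Delta^2)$. Markov's inequality completes the proof. ∎

A variable with many children violates the bound on neighbors. That bound is unnecessary if one weaker answer per query is enough.

**Lemma 3.** There is a constant $c=c(\alpha)$ such that, in time $\rho^{-O(1)}DN^{\theta+O(\alpha)}$, each query $q$ receives either a point with $|q\cdot p|\ge\rho^c$ or the answer "none". With probability at least $1/2$, every query answered "none" satisfies $|q\cdot p|<\rho$ for all points.

*Proof.* Assume $N$ is large, and put $I=\lceil2/\alpha\rceil$ and $\rho_i=\rho^{\beta^i}$. Let $P_0$ contain all points. Obtain $P_{i+1}$ by keeping each point of $P_i$ with probability $N^{-\alpha}$. With probability $1-O(1/N)$, the set $P_I$ is empty and the following holds for all $q$ and $i$: if more than $3N^\alpha\ln N$ points of $P_i$ satisfy $|q\cdot p|\ge\rho_{i+1}$, then one of them lies in $P_{i+1}$.

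For $i=I-1,\dots,0$, apply Lemma 2 at level $\rho_i$ to $P_i$ and the unanswered queries. Repeat it often enough that it fails with probability at most $1/(10I)$. Answer every query that occurs in a listed pair.

A query that reaches stage $i$ has no point of level $\rho_{i+1}=\rho_i^\beta$ in $P_{i+1}$. It therefore has at most $3N^\alpha\ln N$ neighbors in $P_i$, as Lemma 2 requires. Stage 0 proves the claim about "none", and $c=\beta^I$ suffices. ∎

Outputs can be checked directly, so $O(\log(n\Lambda))$ repetitions make both lemmas hold with high probability. Vectors of norm at most $B\ge1$ are handled by scaling. A *search at level* $\rho$ then either finds an inner product of magnitude at least
$$\rho'=(\rho/B)^{O(1)}\le\rho,$$
or certifies that all magnitudes are below $\rho$.

### 3.4 Merging Partial Results

The following lemma turns source lists into edges.

**Lemma 4.** Suppose all lists are sound.

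1. Each $v$ has $\Lambda^{O(d)}$ admissible sets, all consisting of ancestors of $v$.
2. If the lists of $v$ and its parents are complete, then $P(v)$ is admissible.
3. The residual variance of $X_v$ after linear regression on an admissible set $S$ is $\sigma_v^2$ if $P(v)\subseteq S$, and at least $\sigma_v^2+\tau$ otherwise.

*Proof.* There are at most $16d/\tau^2$ choices for each successive element, and a sound list contains only its variable and that variable's ancestors. This proves (1).

For (2), order the parents so that descendants come first. For a parent $u$, equation (1) gives
$$b_{vu}\sigma_u=A_{vu}-\sum_{u'\in P(v)\setminus\{u\}}b_{vu'}A_{u'u}.$$
The left side has magnitude at least $\Lambda^{-2}$. The coefficients on the right have total magnitude at most $\Lambda$. Hence $|A_{vu}|\ge\tau$, or $|A_{u'u}|\ge\tau$ for another parent $u'$. In the second case, $u'$ is a descendant of $u$ and comes earlier.

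For (3), the source $s_v$ is independent of all ancestors of $v$. The residual variance is therefore $\sigma_v^2$ plus the squared distance from $\sum_ub_{vu}X_u$ to the span of $X_S$. If $S$ omits a parent, the difference involves at most $2d$ variables and has a coefficient of magnitude at least $1/\Lambda$. Its variance is at least $\Lambda^{-3}$. ∎

By Assumption 1, the coefficients and residual variances of these regressions are estimated within $\Lambda^{O(1)}\delta$.

## 4 Analysis under a Reliable Basic Causal Solver

In this section the noises may be Gaussian, and $K=2$ suffices.

**Assumption 2.** Given $v$ and a set $S$ of at most $d$ ancestors of $v$, a basic causal solver correctly decides whether $P(v)\subseteq S$.

We solve the variables in causal order. Whenever a source becomes known, we must find the variables that it affects strongly without scanning $V$. Cuts prepared in advance make this possible.

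### 4.1 Effectiveness of Randomized Cuts

**Definition 3 (Approximate Causal Cut).** A $(\rho,\Delta)$-cut of $U\subseteq V$ consists of a cut set $C\subseteq V$, a form $z_w$ supported on $C$ for each $w\in U$, and a set $E\subseteq U\times V$, such that:

1. $|\widehat{\operatorname{Cov}}(X_w-z_w,X_u)|<\rho$ whenever $(w,u)\in(U\times V)\setminus E$;
2. each $u\in V$ is the second entry of at most $\Delta$ pairs in $E$.

As in SADA, dependence is removed by adjusting for members of a cut set. Here, however, the recursion continues only on the cut set.

Let $N=|U|$. Let $\rho_1$ be the neighbor level in Lemma 2 when covariances are listed at level $\rho$. To *move $w$ along $u$*, add $(c/2)X_u$ to $z_w$, where $c=\widehat{\operatorname{Cov}}(X_w-z_w,X_u)$.

> **Algorithm 1: Finding a Cut**
>
> Start with $C=E=\emptyset$, all $z_w=0$, and all $w\in U$ active. Repeat the following round until no variable is active.
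>
> 1. Draw $\lceil Nn^{-\alpha}\rceil$ independent uniform variables from $V$ and add them to $C$. Search among them at level $\rho_1$, with the active residuals $X_w-z_w$ as queries. Move each answered $w$ along its answer.
> 2. Partition $V$ at random into $\lceil n/N\rceil$ parts of size at most $N$. Apply Lemma 2 to each part, listing all covariances of magnitude at least $\rho$ with the active residuals that did not move.
> 3. While some $u$ is listed with at least $n^\alpha$ variables that have not moved in this round, add $u$ to $C$ and move those variables along $u$.
> 4. Retire the active variables that did not move, and add their listed pairs to $E$.

**Lemma 5.** Let $\rho=\Lambda^{-O(1)}$. With high probability, Algorithm 1 finds a $(\rho,\Lambda^{O(1)}n^\alpha)$-cut in time $\Lambda^{O(1)}n^{\theta+O(\alpha)}$. Its forms have cost $\Lambda^{O(1)}$, and
$$|C|\le\Lambda^{O(1)}(|U|n^{-\alpha}+1).$$

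*Proof.* Every variable has empirical variance at most 2. A move therefore lowers the empirical residual variance by at least $c^2/2$. All residual variances stay at most 2, so the searches use vectors of bounded norm, and $|c|\le2$.

Every move has $|c|\ge\rho_1'$, and every variable that stays active moves. There are thus at most $1+4/(\rho_1')^2$ rounds. A round adds at most $2\lceil Nn^{-\alpha}\rceil$ variables to $C$, fewer than $n^\alpha$ pairs with any given second entry to $E$, and at most 1 to each cost.

The residuals are fixed before the draw in step 1. Hence, with high probability, every unanswered residual has $O(n^{1+\alpha}\log(n\Lambda)/N)$ neighbors in $V$. By the Chernoff bound for sampling without replacement, it has $O(n^\alpha\log(n\Lambda))$ neighbors in each part. Lemma 2 applies, and step 2 takes time
$$\Lambda^{O(1)}\lceil n/N\rceil N^\theta n^{O(\alpha)}\le\Lambda^{O(1)}n^{\theta+O(\alpha)}.$$
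A retired residual never changes, so its list remains complete. ∎

### 4.2 Exact Recovery of the Causal Edges

To *report* $j$ is to add $j$ to $L(w)$ for every $w$ with $|A_{wj}|\ge\tau$, and for no $w$ with $|A_{wj}|<\tau/4$.

**Lemma 6.** After preprocessing in time $\Lambda^{O(1)}n^{\theta+O(\alpha)}$, with high probability any $j$ can be reported as soon as $P(j)$ is known. All $n$ reports together take time $\Lambda^{O(1)}n^{1+O(\alpha)}$.

*Proof.* Put $U_0=V$, $\tau_0=\tau$ and $I=\lceil1/\alpha\rceil$. For $i<I$, build a cut of $U_i$ at level $\tau_i/(4\Lambda)$. Let $U_{i+1}$ be its cut set, $E_i$ its set of pairs, and $\Gamma_i\ge1$ the cost bound of Lemma 5. Put $\tau_{i+1}=\tau_i/(2\Gamma_i)$. Then $|U_I|\le\Lambda^{O(1)}$.

Given $P(j)$, estimate $s_j$ by the normalized regression residual. For small $\delta$, its empirical covariance $\widehat A_{wj}$ with any $X_w$ is within $\tau_I/4$ of $A_{wj}$.

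For $i=I,\dots,0$, let $R_i$ consist of the *candidates* $w\in U_i$ with $|\widehat A_{wj}|\ge\tau_i/2$. At level $I$, all variables of $U_I$ are candidates. At a lower level, $w$ is a candidate if either:

- $z_w$ involves a member of $R_{i+1}$; or
- $(w,u)\in E_i$ for some $u\in P(j)\cup\{j\}$.

Every member of $R_i$ satisfies $|A_{wj}|\ge\tau_i/4$. We show by downward induction that $R_i$ contains every $w\in U_i$ with $|A_{wj}|\ge\tau_i$. This is clear for candidates. The source $s_j$ is a form of weight at most $\Lambda$ on $P(j)\cup\{j\}$, so a non-candidate satisfies
$$|A_{wj}|\le|\langle X_w-z_w,s_j\rangle|+|\langle z_w,s_j\rangle|
<\Lambda\frac{\tau_i}{2\Lambda}+\Gamma_i\tau_{i+1}=\tau_i.$$
Adding $j$ to $L(w)$ for $w\in R_0$ is therefore a valid report.

Candidates are read from adjacency lists. By (2), a variable belongs to $R_{i+1}$ for at most $16/\tau_{i+1}^2$ values of $j$. Over all reports, there are thus $\Lambda^{O(1)}n$ candidates of the first kind. There are $\Lambda^{O(1)}n^{1+\alpha}$ of the second kind. ∎

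> **Algorithm 2: SUBCUT with a Basic Solver**
>
> 1. Build the cuts of Lemma 6. Make all lists empty and put every variable in a queue.
> 2. Remove a variable $v$ from the queue. If it is unsolved, call the solver on its admissible sets in order of increasing size.
> 3. If a set is accepted, take the first such set as $P(v)$, mark $v$ solved, and report $v$. Enqueue every unsolved variable whose list grew.
> 4. Return to step 2 until the queue is empty.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm 2 returns $G$ with probability at least $1-1/n$. It uses $\Lambda^{O(1)}\log n$ samples, $\Lambda^{O(d)}n$ solver calls, and time
$$\Lambda^{O(1)}n^{2\omega/3+\varepsilon}+\Lambda^{O(d)}n\log n.$$
If all $\sigma_v$ are equal, the same bounds hold without Assumption 2, even when their common value is unknown.

*Proof.* We show inductively that every solved variable receives its true parent set, and is solved only after all its ancestors have been reported. Lists contain only reported variables. If a set is accepted for $v$, then all parents of $v$, and hence all its ancestors, have been reported. The lists of $v$ and its parents are then complete. By Lemma 4, $P(v)$ is admissible, so it is the first accepted set.

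Next, every variable is solved. Roots are solved with the empty set. Suppose all parents of $v$ are eventually reported, and let $u$ be the last. No other parent is a descendant of $u$, so $|A_{vu}|=|b_{vu}|\sigma_u\ge\tau$. Reporting $u$ therefore enqueues $v$, which is then solved.

Each variable is enqueued at most $1+16/\tau^2$ times. Lemmas 4 and 6 give the bounds when $\alpha$ is small enough.

If all $\sigma_v$ equal $\sigma$, then $\sigma^2=\min_v\operatorname{Var}X_v$. Accept $S$ when the empirical residual variance is below $\min_v\widehat{\operatorname{Var}}X_v+\tau/2$. By Lemma 4, this solver is correct on all admissible sets. ∎

## 5 Analysis under Non-Gaussian Noise

With unknown, unequal noise variances, residual variance no longer shows when a variable is ready to be solved. We therefore drop Assumption 2 and find all source lists simultaneously.

**Assumption 3.** For every $j$, there is an order $3\le k\le K$ with $|\kappa_{k,j}|\ge1/\Lambda$.

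Let $\bar\kappa=O(\Lambda)$, with $\bar\kappa\ge1$, bound all $|\kappa_{k,j}|$ for $k\le K$. We create one task for each variable $v$ and order $3\le k\le K$. For that task, define in the source basis
$$M=\operatorname{diag}(\mu_j),\qquad \mu_j=\kappa_{k,j}A_{vj}^{k-2}/\bar\kappa.$$
This basis is unknown, but (3) lets us estimate

$$\langle My,z\rangle=\kappa_k(X_v,\dots,X_v,y,z)/\bar\kappa. \tag{4}$$

By (2), $\sum_j\mu_j^2\le1$. Since every source has weight at most $\Lambda$, the Cauchy–Schwarz inequality gives the fact on which this section rests:

$$My\text{ is a form of weight at most }\Lambda\|y\|. \tag{5}$$

We next describe the searches. With $x_w\in\mathbb R^m$ the clipped column of $X_w$, represent $w$ by
$$\psi(w)=\big(x_w/\sqrt m,\ x_w^2/\sqrt m,\ x_w\otimes x_w/m\big),$$
where the square is entrywise. Consider an empirical cumulant of order at most $K$ in which one or two arguments are $X_w$, and the others are fixed forms of norm at most 4.

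By the moment–cumulant formula, this cumulant equals $q\cdot\psi(w)$ for a vector $q$ built from products of at most $K-1$ fixed forms. The mean squares of these products are moments of order at most $2K-2$. By Lemma 1 and the moment bound in its proof, $\|q\|$ and $\|\psi(w)\|$ are at most $\Lambda^{O(1)}$. Likewise, $\sum_i\widehat{\operatorname{Cov}}(h_i,X_w)^2$ equals $q\cdot\psi(w)$ with $\|q\|\le\sum_i\widehat{\operatorname{Var}}\,h_i$. This sum will be at most 2.

All searches made by the tasks thus share one norm bound $B=\Lambda^{O(1)}$. It does not depend on the costs of the forms, so the levels $\rho'$ can be fixed before those costs.

### 5.1 Effects of Greedy Approximation

**Lemma 7.** Given a form $y$ of cost $\Lambda^{O(1)}$ and norm at most 2, and an accuracy $\eta=\Lambda^{-O(1)}\le1$, we can find a form $z$ with $\|z-My\|\le\eta$. Its cost and the number of searches are $(\Lambda/\eta)^{O(1)}$.

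*Proof.* Put $\rho=\eta^2/(6\Lambda)$. Start with $z=0$ and write $r=My-z$. Using (4), estimate $\langle r,z\rangle$ and $\langle r,X_w\rangle$ within $\rho'/4$. Repeat the following.

- If the estimate of $\langle r,z\rangle$ is below $-\rho$, multiply $z$ by $1-\rho/32$.
- Otherwise, search the estimates of $\langle r,X_w\rangle$ at level $\rho$. If $w$ is returned, add $\pm(\rho'/2)X_w$ to $z$, with the sign of the estimate. If the answer is "none", stop.

As long as $\|r\|\le2$, we have $\|z\|\le4$. Expanding the square shows that the first move lowers $\|r\|^2$ by at least $\rho^2/32$, and the second by at least $(\rho')^2/2$. Hence $\|r\|\le2$ throughout. The number of moves, and so the cost of $z$, is at most $128/(\rho')^2$.

At termination, $|\langle r,X_w\rangle|\le2\rho$ for all $w$, and $\langle r,z\rangle\ge-2\rho$. By (5),
$$\|r\|^2=\langle r,My\rangle-\langle r,z\rangle\le4\Lambda\rho+2\rho\le\eta^2.\qquad∎$$

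### 5.2 Effects of Splitting

Applying $M$ repeatedly to $X_v$ cannot separate sources with equal $\mu_j$. We therefore search for further variables to which $M$ should be applied. Below, a list of forms is regarded as a matrix with those forms as columns.

**Lemma 8.** For $\xi=\Lambda^{-O(1)}\le1$, we can use $\Lambda^{O(1)}$ searches to find a list $H$ of $\Lambda^{O(1)}$ forms, each of cost $\Lambda^{O(1)}$, such that
$$\|HH^\top-M^2\|\le\xi.$$

*Proof.* Put $\rho=\xi^2/(8\Lambda^2)$. All applications of $M$ use Lemma 7 with an accuracy $\eta$ chosen below. First compute $z_0\approx MX_v$. By (3),
$$\kappa_k(z_0,X_v,\dots,X_v,X_w,X_w)/\bar\kappa,$$
with $k-3$ copies of $X_v$, is within $\eta$ of $\langle X_w,M^2X_w\rangle$.

Maintain two lists $Z$ and $Z'$, initially empty, with $Z'\approx MZ$ column by column. Let $\widehat\Gamma$ be the empirical covariance matrix of $Z$, and put $H=Z'(I+\widehat\Gamma)^{-1/2}$, with columns $h_i$. Search at level $\rho$ with the score
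$$f(w)=\widehat\kappa_k(z_0,X_v,\dots,X_v,X_w,X_w)/\bar\kappa-\sum_i\widehat{\operatorname{Cov}}(h_i,X_w)^2.$$
If $w$ is returned, append $z\approx MX_w$ to $Z$ and an approximation of $Mz$ to $Z'$, and repeat. Otherwise, stop.

For the analysis, put
$$R=(I+ZZ^\top)^{-1},\qquad Q=MRM\succeq0.$$
Then
$$M^2-Q=MZ(I+Z^\top Z)^{-1}(MZ)^\top.$$
Both $(I+Z^\top Z)^{-1}$ and $(I+\widehat\Gamma)^{-1}$ have norm at most 1. We can thus choose $\eta=\Lambda^{-O(1)}\le\rho'/16$, and then $\delta$, so that the following hold while $Z$ has at most $1+20/(\rho')^2$ columns:

- $HH^\top$ is within $\rho'/8$ of $M^2-Q$ in trace norm;
- $f(w)$ is within $\rho'/4$ of $\langle X_w,QX_w\rangle$ for every $w$;
- $\sum_i\widehat{\operatorname{Var}}\,h_i\le2$.

A returned $w$ satisfies $\langle X_w,QX_w\rangle\ge3\rho'/4$. By the Sherman–Morrison formula, appending $z$ lowers $\operatorname{tr}Q$ by
$$\frac{\|MRz\|^2}{1+\langle z,Rz\rangle}\ge\frac{\langle MX_w,Rz\rangle^2}{5}\ge\frac{(3\rho'/4-\eta)^2}{5}\ge\frac{(\rho')^2}{20}.$$
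Initially $\operatorname{tr}Q\le1$, so at most $20/(\rho')^2$ columns are appended.

At termination, $\|R^{1/2}MX_w\|^2\le2\rho$ for all $w$. By (5), every unit vector $y$ satisfies
$$\|R^{1/2}M^2y\|\le\Lambda\sqrt{2\rho}=\xi/2.$$
Hence $\|Q\|=\|R^{1/2}M^2R^{1/2}\|\le\xi/2$, which proves the claim. ∎

Put $\mu_*=\tau^{K-2}/(\Lambda\bar\kappa)$. If $|A_{vj}|\ge\tau$, Assumption 3 gives $|\mu_j|\ge\mu_*$ in at least one task of $v$. The next lemma produces a subproblem with exactly as many variables as sources.

**Lemma 9.** For $\eta=\Lambda^{-O(1)}$, we can use $\Lambda^{O(1)}$ searches to find $p\le2/\mu_*^2$ forms $y_1,\dots,y_p$ of cost $\Lambda^{O(1)}$ such that
$$\Big\|y_i-\sum_{j\in F}O_{ji}s_j\Big\|\le\eta\quad\text{for every }i.$$
Here $O$ is an orthogonal $p\times p$ matrix, and $F$ is a set of $p$ sources with
$$\{j:|\mu_j|\ge\mu_*\}\subseteq F\subseteq\{j:|\mu_j|\ge\mu_*/2\}.$$

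*Proof.* Put $\gamma=\mu_*^4/20$ and apply Lemma 8 with $\xi<\gamma/2$. Let $\widehat\Gamma$ now be the empirical covariance matrix of $H$, with $\|\widehat\Gamma-H^\top H\|\le\xi$. By Weyl's inequality, its eigenvalues match the numbers $\mu_j^2$ within $2\xi$, after sorting and padding with zeros.

At most $4/\mu_*^2$ eigenvalues lie within $\gamma$ of $[\mu_*^2/2,\mu_*^2]$. Their $\gamma$-neighborhoods have total length at most $0.4\mu_*^2$. We can therefore choose $t$ in this interval at distance at least $\gamma$ from every eigenvalue. No $\mu_j^2$ equals $t$. The set $F=\{j:\mu_j^2>t\}$ has the stated inclusions, and its size $p\le1/t$ is the number of eigenvalues above $t$.

For the corresponding orthonormal eigenpairs $(\lambda_i,c_i)$, put $y_i=Hc_i/\sqrt{\lambda_i}$. Their Gram matrix is entrywise within $\xi/t$ of the identity. Moreover,
$$(M^2-\lambda_iI)y_i=(M^2-HH^\top)y_i+H(H^\top H-\widehat\Gamma)c_i/\sqrt{\lambda_i}$$
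has norm $O(\xi/\sqrt t)$. Since $\lambda_i-\mu_j^2\ge\gamma$ for $j\notin F$, the part of $y_i$ outside $F$ has norm $O(\xi/(\gamma\sqrt t))$.

The coordinates in $F$ thus form a square matrix whose Gram matrix is within $\xi\mu_*^{-O(1)}$ of the identity. Take $O$ to be its orthogonal polar factor, and choose $\xi=\eta\mu_*^{O(1)}$. ∎

### 5.3 Effects of Solving the Subproblems

Each subproblem is now a small instance of ordinary independent component analysis.

**Lemma 10.** For $\eta_0=\Lambda^{-O(1)}$, with high probability we can compute, for every $j\in F$, one form of cost $\Lambda^{O(1)}$ within $\eta_0$ of $s_j$ or $-s_j$. The forms are unlabeled. Beyond Lemma 9, the time is $\Lambda^{O(1)}\log^2n$.

*Proof.* Assume $p\ge1$. Draw a standard Gaussian vector $g\in\mathbb R^p$ and compute
$$\widehat D_{il}=\widehat\kappa_k\Big(X_v,\dots,X_v,\sum_rg_ry_r,\,y_i,\,y_l\Big).$$
If $\|g\|\le2\sqrt p$, then (3) and Lemma 9 put $\widehat D$ within $O(\bar\kappa p^2\eta)$, in operator norm, of
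$$D=O^\top\operatorname{diag}\big(\kappa_{k,j}A_{vj}^{k-3}(Og)_j\big)O.$$
The eigenvectors of $D$ are the rows of $O$. Its eigenvalues are independent Gaussians with standard deviations at least $\mu_*/2$.

Put $\zeta=\mu_*/(4p^2)$. Some two eigenvalues are within $\zeta$ of each other with probability at most $p^2\zeta/\mu_*=1/4$. Also, $\|g\|>2\sqrt p$ with probability at most $1/4$. Redraw until $\|g\|\le2\sqrt p$ and the eigenvalues of $\widehat D$ are $\zeta/2$-separated. For small $\eta$, each draw succeeds with probability at least $1/2$.

For an accepted draw, the Davis–Kahan theorem matches the unit eigenvectors $c$ of $\widehat D$ to the rows of $O$, up to sign, within $O(\bar\kappa p^2\eta/\zeta)$. Output the forms $\sum_ic_iy_i$. The bounds on $p$ and $1/\zeta$ do not depend on $\eta$, so some $\eta=\eta_0\Lambda^{-O(1)}$ suffices. ∎

### 5.4 Overall Evaluation of SUBCUT

> **Algorithm 3: SUBCUT for Non-Gaussian Noise**
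>
> 1. Run all tasks $(v,k)$ of Lemmas 9 and 10 in lockstep, answering their searches in batches.
> 2. Group the resulting forms into classes that represent the same source.
> 3. Join $v$ to the class of each form $y$ from its own tasks with $|\widehat{\operatorname{Cov}}(X_v,y)|\ge\tau/2$.
> 4. Repeatedly match an unmatched variable that has exactly one unmatched neighboring class to that class. Label each class by its matched variable, and let $L(v)$ consist of the labels adjacent to $v$.
> 5. For each $v$, consider the admissible sets whose empirical residual variance is within $\tau/2$ of the minimum over admissible sets. Return the smallest as $P(v)$.

**Theorem 2.** Under Assumptions 1 and 3, Algorithm 3 returns $G$ with probability at least $1-1/n$. It uses $\Lambda^{O(1)}\log n$ samples and time
$$\Lambda^{O(1)}n^{2\omega/3+\varepsilon}+\Lambda^{O(d)}n\log n.$$

*Proof.* Step 1 uses $\Lambda^{O(1)}$ batches, each with at most $Kn$ queries in dimension $O(m^2)$. By Lemma 3, it takes time $\Lambda^{O(1)}n^{\theta+O(\alpha)}$. It produces $N\le\Lambda^{O(1)}n$ forms. The tasks of $v$ find every source with $|A_{vj}|\ge\tau$, including $s_v$.

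For step 2, two forms have empirical covariance of magnitude $1\pm O(\eta_0)$ if they represent the same source, and $O(\eta_0)$ otherwise. For small $\eta_0$, a covariance search at level $1/2$ therefore returns a form of the same source if one exists, and "none" otherwise. Split the forms into halves, classify each half recursively, and use one batch search to join the classes of the two halves. Since $\theta>1$, the total time is $\Lambda^{O(1)}N^{\theta+O(\alpha)}$.

Choose $\eta_0$ and $\delta$ so that the covariances in step 3 are within $\tau/4$ of $\pm A_{vj}$. Then $v$ is joined to every source with $|A_{vj}|\ge\tau$, and to none with $|A_{vj}|<\tau/4$.

In step 4, suppose all earlier matches are correct. Each unmatched variable is adjacent to its own unmatched source, so the next match is correct too. The process cannot stall, because the first unmatched variable in a causal order has no other unmatched neighbor. Maintaining degree counts makes this step linear in the number of joins.

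The resulting lists are sound and complete. By Lemma 4, step 5 returns every parent set in time $\Lambda^{O(d)}n\log n$. A union bound over the randomized steps, and a small enough $\alpha$, finish the proof. ∎

The proofs use the data only through Lemma 1. Theorems 1 and 2 therefore remain valid when an adversary alters a $\Lambda^{-O(1)}$ fraction of each variable's observations. This allows every sample to contain some altered entries.

## 6 Limits on Further Improvement

SADA was motivated by a sample size that depends on connectivity alone. A standard argument shows that the factor $\log n$ must remain. We also relate our time exponent to the light bulb problem.

**Theorem 3.** Consider models satisfying Assumptions 1 and 3 with $d=1$ and $K=4$.

1. For a sufficiently large constant $\Lambda$, recovering $G$ with probability at least $1/2$ requires $\Omega(\log n)$ samples, even with equal noise variances.
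2. Let $c>1$. Suppose that, for every constant $\Lambda$, the graph can be recovered with probability at least $2/3$ from $O(\log n)$ samples in time $O(n^c)$. Then the light bulb problem with any constant correlation $\rho\in(0,1/2]$ can be solved with probability at least $1/3$ within the same bounds.

*Proof.* For (1), let each source be $(e+g)/\sqrt2$, where $e$ is a random sign and $g$ is an independent standard Gaussian. Put $X_u=s_u/2$ for $u<n$ and $X_n=X_J+s_n/2$, where $J<n$ is unknown. Changing $J$ shifts $X_n$ by a quantity of mean square $1/2$. The noise of $X_n$ has an independent Gaussian part of variance $1/8$, so the Kullback–Leibler divergence is at most 2 per sample. Fano's inequality gives the claim.

For (2), let $p_\pm(y)=\frac12e^{-|y\mp\rho|}$. For $x\in\{-1,1\}$, put
$$k_x=\frac{p_++p_-}{2}+x\,\frac{p_+-p_-}{2\rho}.$$
This is a density, because $|p_+-p_-|/(p_++p_-)\le\tanh\rho\le\rho$. Keep each column of the light bulb instance with probability $1/2$. In every other column, independently replace each entry $x$ by $Y/2$, with $Y$ drawn from $k_x$.

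With probability $1/2$, exactly one column of the planted pair is kept. Given its value $X$, the other sign has mean $\rho X$, so $Y$ has density $p_X$. Thus $Y$ equals $\rho X$ plus independent Laplace noise. The transformed data follow (1), with the planted pair as the only edge.

Up to scale, every noise is a random sign, a Laplace variable, or a Laplace variable plus $\rho$ times a random sign. Their fourth cumulants are $-2$, $12$ and $12-2\rho^4$. The assumptions hold with $\Lambda$ depending only on $\rho$, and recovering the graph reveals the pair. ∎

The best exponent we know for the light bulb problem at all constant correlations is $2\omega/3$ [15]. Theorem 2 recovers the whole causal graph with that exponent.

## 7 Conclusion

We have shown that sparse linear causal models, with non-Gaussian or equal-variance noise, can be recovered exactly from logarithmically many samples in subquadratic time. Randomized cuts remove the cost of overlapping subproblems, and cumulant operators produce small subproblems with negligible latent confounding.

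The guarantees are asymptotic. They rely on fast matrix multiplication, the powers of $\Lambda$ grow quickly as $\varepsilon$ decreases, and the sample size depends on $d$ less favorably than in [8] and [11]. It remains open whether subquadratic time is compatible with $O(d\log n)$ samples, and whether it can be achieved when the original model has latent variables.
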